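\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\osc}{osc}

\begin{document}
\title{Existence and Nonexistence of Strong Optimal Controls\\
for Scalar Diffusions with Finite Action Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when a uniformly nondegenerate scalar diffusion with finitely many
time-dependent drift--variance actions has an optimal control that is a
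function of the driving noise. The terminal cost is uniformly convex and
satisfies Miao's shape condition, under which a threshold feedback is known to
be optimal in the weak sense. We prove that a strong optimal control exists,
with a pathwise unique optimal state, if the coefficients belong to $W^{1,p}$ in
time and $p$ exceeds a finite exponent that depends only on the ratio of the
largest to the smallest variance. Conversely, for every finite $p$ and every
sufficiently large variance ratio, we construct a problem with two actions,
constant variances, quadratic terminal cost, and a drift in $W^{1,p}$ that has
no strong optimal control. Thus, among the H\"older and first-order Sobolev
classes, only Lipschitz continuity guarantees strong attainment for all
variance ratios. The example has a self-affine optimal threshold, which the
state visits unusually often and a diffusion run in reverse time visits
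unusually rarely.
\end{abstract}

\section{Introduction}
We consider a controller who steers a scalar diffusion by choosing, at each
instant, one of finitely many drift--variance pairs. The pairs may vary in time,
and the objective is an expected terminal cost. Miao \cite{Miao} proved that,
for H\"older coefficients and under a shape condition on the cost, the optimal
feedback is given by ordered thresholds. That verification theorem is stated in
the weak formulation, because the closed-loop variance is discontinuous. It
leaves open whether the threshold rule determines the trajectory from the
disturbance.

The question matters for implementation. A control is strong if it is adapted
to the driving Brownian motion. Sampled versions of a feedback are strong, and
so are their limits in probability. If no strong control is optimal, then no
such scheme can converge in probability to an optimal control.

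Compactness methods give weak or relaxed optimal controls \cite{EKNJ,HL}. When
only the drift is controlled, the theorems of Zvonkin and Veretennikov
\cite{Zvonkin,Veretennikov} turn every Borel feedback into a strong control.
Jumps of a scalar variance are covered by Nakao and Le Gall \cite{Nakao,LeGall}
when their locations are fixed, and \'Etor\'e and Martinez \cite{EM} study
interfaces that move along curves of bounded variation. The criteria of
Champagnat and Jabin \cite{CJ} allow rough time dependence but require half a
Sobolev derivative in space, which a jump does not have. The classical
equations without strong solutions have a path-dependent drift
\cite{Tsirelson75}, a very oscillatory variance \cite{Barlow}, or a sticky point
\cite{BassSticky}. In all of these equations the coefficients are prescribed.
Here the discontinuity is a free boundary, and its regularity is part of the
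problem.

Our main contribution is a negative answer under nearly Lipschitz data. For
every $p<\infty$ we find a two-action problem with quadratic cost and no strong
optimal control, in which the only nonconstant coefficient is a drift
$b\in W^{1,p}$. The problem satisfies all the assumptions of \cite{Miao}. Its
optimal threshold is H\"older continuous of order $1/2$ and no better, although
$b$ is absolutely continuous and H\"older continuous of order $1-1/p$.

The difficulty is that a rough threshold would normally require an equally
rough drift, since the drift is a multiple of $v_{xx}/v_x$ evaluated on the
threshold. We separate the two by using the direction of time. The state runs
forward, whereas $v_{xx}/v_x$ evolves like the distribution function of a
diffusion that runs backward. We design a curve near which the first process
spends so much time that its trajectory is not determined by the noise. The
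second process is almost absorbed by the same curve, and this makes the drift
almost Lipschitz.

Our second contribution shows that such examples need a large variance ratio.
For each ratio there is a finite exponent above which $W^{1,p}$ coefficients
give transversal switching and a strong optimal control. This holds for any
number of actions, even if thresholds merge or actions coincide at some times.
In particular, Lipschitz coefficients always suffice.

Two devices are borrowed. The last step of the existence proof is Le Gall's
local-time argument after a Zvonkin-type change of variable. Testing strong
solvability with two highly correlated noises goes back to Tsirelson
\cite{Tsirelson97}, and separating two nearby solutions is also the strategy of
\cite{Barlow,BassSticky}.

Section~\ref{sec:model} states the assumptions and results.
Section~\ref{sec:exist} proves existence. Section~\ref{sec:curve} constructs the
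curve, and Section~\ref{sec:realize} realizes it as an optimal threshold. The
appendices contain the longer estimates.

\section{Weak and strong formulations, assumptions, and main results}\label{sec:model}
We use calendar time. An admissible system consists of a filtered probability
space, a Brownian motion $W$, and a progressively measurable control $I$ with
values in $\{1,\dots,N\}$. Its state is
\[
 X_t=x+\int_0^t\mu_{I_r}(r)\,dr+\int_0^t\sqrt{a_{I_r}(r)}\,dW_r,\qquad 0\le t\le T.
\]
Let $v(t,x)$ be the infimum of $\E G(X_T)$ over systems started from $x$ at time
$t$. A control is \emph{optimal} if it attains $v(0,x)$, and \emph{strong} if it
is progressively measurable for the augmented filtration of $W$. We extend the
coefficients as constants to $t<0$, so that interior estimates apply at $t=0$.

\begin{assumption}[{\cite[Assumption 2.1]{Miao}}]\label{ass}
For some $\alpha\in(0,1)$:
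\begin{enumerate}
\item $\mu_i,a_i\in C^{\alpha/2}([0,T])$, $|\mu_i|\le\overline\mu$, and
$0<\underline a\le a_i\le\overline a$.
\item $G\in C^{3+\alpha}_{\rm loc}(\R)$, $G''$ is globally H\"older continuous,
and both $G''$ and $(G'/G'')'$ lie between positive constants.
\end{enumerate}
\end{assumption}

The cost $G(x)=x^2/2$ is admissible. We call $\Lambda=\overline a/\underline a$
the variance ratio. The following facts are Proposition 3.1, Corollary 3.2,
Lemma 3.3, and Theorems 3.6 and 4.2 of \cite{Miao}.

\begin{proposition}[Miao]\label{prop:miao}
Under Assumption~\ref{ass}, $v\in C^{1,2}([0,T)\times\R)$ solves
\begin{equation}\label{eq:hjb}
 v_t+\min_i\Bigl\{\mu_i(t)v_x+\frac{a_i(t)}2v_{xx}\Bigr\}=0.
\end{equation}
One has $0<c\le v_{xx}\le C$ and $|v_x-G'|\le C$, with constants that do not
depend on the H\"older norms of the coefficients. For $t<T$, the ratio
$R=v_x/v_{xx}$ is a strictly increasing function of $x$ onto $\R$. Let
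$(\mu,a)(t,x)$ be the pair of the smallest minimizing label in \eqref{eq:hjb}.
Then
\begin{equation}\label{eq:loop}
 dX_t=\mu(t,X_t)\,dt+\sqrt{a(t,X_t)}\,dW_t
\end{equation}
has a weak solution, and every weak solution is optimal.
\end{proposition}

We use four standard tools. An It\^o process is called nondegenerate if its
drift is bounded and its variance lies between positive constants. The space
$W^{1,2}_2$ consists of the functions $f$ with $f,f_t,f_x,f_{xx}\in L^2$.
\begin{enumerate}[label=(T\arabic*)]
\item A scalar nondegenerate It\^o process $Z$ satisfies
$\E\int_0^T|f(t,Z_t)|\,dt\le C\|f\|_{L^2}$, and It\^o's formula holds along it for
functions in $W^{1,2}_2$ \cite[Chapter 2]{Krylov}.
\item It stays within a given distance of a given Lipschitz path from $Z_0$
with probability bounded below. The bound depends only on that distance, the
Lipschitz constant, the horizon, and the coefficient bounds
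\cite[Section I.8]{Bass}.
\item A scalar equation with bounded Borel coefficients and variance bounded
away from zero has a weak solution, unique in law \cite[Exercises 7.3.2--7.3.3]{SV}.
\item Let $A$ lie between positive constants, let $A_1$ be bounded, and let
$H\in L^p_tL^\infty_x$ with $p>2$. Weak solutions of $q_t+(Aq_x+A_1q+H)_x=0$
satisfy local $L^2$--$L^\infty$ and H\"older estimates. Nonnegative solutions
satisfy Harnack's inequality with an additive term $C\|H\|_{L^p_tL^\infty_x}$
\cite{AS}.
\end{enumerate}

\begin{lemma}\label{lem:necessary}
Under Assumption~\ref{ass}, the state of every optimal control solves
\eqref{eq:loop}.
\end{lemma}
\begin{proof}
By It\^o's formula, localization, and the quadratic growth of $v$,
\[
 \E G(X_T)-v(0,x)=\E\int_0^T\bigl(v_t+\mu_{I_t}v_x+\tfrac12a_{I_t}v_{xx}\bigr)(t,X_t)\,dt.
\]
The integrand is nonnegative, so an optimal control is a minimizer in
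\eqref{eq:hjb} almost everywhere. Since $R$ is strictly increasing, two
different pairs $(\mu_i,a_i)$ tie at no more than one state at each time. By
(T1), $X$ spends no time in this null set.
\end{proof}

\begin{theorem}[Nonexistence]\label{thm:no}
For every $p\in[1,\infty)$ there is $\eps_0>0$ such that, for each
$\eps\in(0,\eps_0]$, there is $b\in W^{1,p}(0,3)$ with $0<b\le1$ and the following
properties. The problem
\begin{equation}\label{eq:example}
 T=3,\qquad G(x)=\frac{x^2}2,\qquad (\mu_1,a_1)=(b(t),1),\qquad(\mu_2,a_2)=(0,\eps)
\end{equation}
satisfies Assumption~\ref{ass}, and for no initial state does it have a strong
optimal control.
\end{theorem}

\begin{theorem}[Existence]\label{thm:yes}
For every $\Lambda\ge1$ there is $p_0(\Lambda)\in(2,\infty)$ with the following
property. Suppose that Assumption~\ref{ass} holds with variance ratio $\Lambda$
and that $\mu_i,a_i\in W^{1,p}(0,T)$ for some $p>p_0(\Lambda)$. Then
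\eqref{eq:loop} has a pathwise unique strong solution from every initial state.
Hence a strong optimal control exists, and all optimal controls driven by the
same Brownian motion have the same state.
\end{theorem}

\begin{corollary}[Critical time regularity]
Let $\mathcal X$ be one of the spaces $C^{0,\theta}$, $0<\theta\le1$, or
$W^{1,p}$, $1\le p\le\infty$. The infimum over strong controls is attained in
every problem that satisfies Assumption~\ref{ass} and has coefficients in
$\mathcal X$ if and only if $\mathcal X$ is the Lipschitz class.
\end{corollary}
\begin{proof}
Approximate the coefficients uniformly by Lipschitz functions. The costs
converge uniformly over controls, so Theorem~\ref{thm:yes} shows that the
infimum over strong controls is always $v(0,x)$. Now apply the two theorems and
the embedding $W^{1,p}\subset C^{0,1-1/p}$.
\end{proof}

\section{Transversal switching and strong optimal controls}\label{sec:exist}

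\subsection{The equation for the derivative ratio}
Write $u=v_x$ and $y=-v_t$. Where $u\ne0$, set $\rho=v_{xx}/v_x=1/R$. On each
side of the zero of $u$, this function is strictly decreasing in $x$.

\begin{lemma}\label{lem:rho}
Under Assumption~\ref{ass}, $u\in W^{1,2}_{2,\rm loc}$, and $u,u_x$ are locally
H\"older continuous on $[0,T)\times\R$. The exponent depends only on
$\underline a,\overline a,\overline\mu$, and the bounds do not depend on the
H\"older norms of the coefficients. Where $u\ne0$, $\rho$ is a weak solution of
\begin{equation}\label{eq:rho}
 \rho_t+\Bigl(\frac a2\rho_x\Bigr)_x+B\rho_x=0,\qquad B=\mu+a\rho .
\end{equation}
\end{lemma}
\begin{proof}
The spatial difference quotients $z$ of $u$ are bounded. By \eqref{eq:hjb} they
solve $z_t+(Az_x+A_1z)_x=0$ with $\underline a\le2A\le\overline a$ and
$|A_1|\le\overline\mu$. Caccioppoli's inequality and (T4) give
$u_{xx}\in L^2_{\rm loc}$ and the H\"older bound for $u_x$. The bound for $u$
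follows by interpolation from the local bounds on $v_t$ and $v_{xx}$. The chain
rule for a finite minimum gives $u_t+\frac a2u_{xx}+\mu u_x=0$. Therefore
\[
 (\log|u|)_t+\frac a2\rho_x+\rho f(t,\rho)=0,
 \qquad f(t,\rho):=\frac yu=\mu+\frac a2\rho .
\]
Here $f$ is the minimum of the lines $\mu_i+a_i\rho/2$ where $u>0$, and their
maximum where $u<0$. Differentiation in $x$ gives \eqref{eq:rho}.
\end{proof}

Put $\mathcal L=\partial_t+\frac a2\partial_{xx}$ and
$g(t)=1+\sum_i(|\dot\mu_i(t)|+|\dot a_i(t)|)$.

\begin{proposition}[Transversality]\label{prop:trans}
There is $p_0(\Lambda)\in(2,\infty)$ such that the following holds under
Assumption~\ref{ass} when $\mu_i,a_i\in W^{1,p}$ and $p>p_0(\Lambda)$. On
$[0,T)\times\R$, the functions $u,y$ belong to $W^{1,2}_{2,\rm loc}$, their
derivatives $u_x,y_x$ are continuous, $|\mathcal Lu|+|\mathcal Ly|\le Cg(t)$
locally, and
\begin{equation}\label{eq:wronskian}
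 yu_x-uy_x>0 .
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:trans}.
\end{proof}

The left side of \eqref{eq:wronskian} equals $\frac a2v_{xx}^2R_x$ almost
everywhere. Thus $R$ crosses every level with a slope bounded away from zero.

\subsection{From transversality to pathwise uniqueness}
\begin{proof}[Proof of Theorem~\ref{thm:yes}]
Let $X,X'$ solve \eqref{eq:loop} with the same noise and initial state, and let
$\sigma,\sigma'$ be their diffusion coefficients. It suffices to prove that
\begin{equation}\label{eq:legall}
 \int_0^{T'}\1_{\{X\ne X'\}}\frac{(\sigma-\sigma')^2}{|X-X'|}\,dt<\infty
 \quad\text{a.s. for all }T'<T.
\end{equation}
Indeed, $X-X'$ then has no local time at zero, so $X\vee X'$ is a solution.
By (T3), $X=X'$, and the Yamada--Watanabe theorem applies; see
\cite[Sections IX.1 and IX.3]{RY}. Lemma~\ref{lem:necessary} gives the last
assertion of the theorem.

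We have $y>0$ wherever $u=0$. Hence every point lies in a small box on which one
of the pairs $(y_1,y_2)=(y,u),(y,-u),(u,y)$ has $y_2\ge c>0$. Put
$\omega=y_1/y_2$. By Proposition~\ref{prop:trans}, $\omega_x$ has constant sign
on the box, $c\le|\omega_x|\le C$, and $|\mathcal L\omega|\le Cg$.
Equation \eqref{eq:hjb} can be written as
\[
 v_{xx}=\max_i\frac2{a_i}(y-\mu_iu)=y_2\,\phi(t,\omega).
\]
Here $\phi$ is convex and piecewise affine in $\omega$, and $|\phi_t|\le Cg$ on
bounded sets. Away from ties, $2/a$ equals $\phi_\omega$ for the first two pairs
and $\phi-\omega\phi_\omega$ for the third.

Fix a rational time at which both states are in the box, and stop when either
leaves. Set $Y=\omega(t,X)$ and $Y'=\omega(t,X')$. For almost every time at which
$X\neq X'$,
\begin{equation}\label{eq:quot}
 \frac{(\sigma-\sigma')^2}{|X-X'|}\le C+C\,\frac{\phi_\omega(t,Y)-\phi_\omega(t,Y')}{Y-Y'} .
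\end{equation}
By (T1), $Y^\theta=\theta Y+(1-\theta)Y'$ is an It\^o process for each
$\theta\in[0,1]$. Its drift is bounded by $Cg$, and its variance lies between
positive constants. For a mollification $\phi^j$ of $\phi$, It\^o's formula
therefore gives $\E\int\phi^j_{\omega\omega}(t,Y^\theta_t)\,dt\le C$, uniformly in
$j$ and $\theta$. Integrate in $\theta$ and use Fatou's lemma. This shows that
the right side of \eqref{eq:quot} is integrable up to the stopping time.

Countably many such intervals cover a neighborhood of $\{t\le T':X_t=X'_t\}$.
Outside any such neighborhood the integrand in \eqref{eq:legall} is bounded.
Compactness proves \eqref{eq:legall}.
\end{proof}

\section{A threshold seen in both directions of time}\label{sec:curve}

\subsection{Construction}
Fix $\eta=e^{-100}$. For a large integer $n$, let
\[
 K=n^4,\qquad h=\log n,\qquad \ell=h/K,\qquad 0<\eps\le n^{-30}.
\]
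We define a continuous polygonal function $\Gamma$ on $[0,1]$. Outside the
\emph{window} $[1/4,1-2\eta]$, put $\Gamma(t)=ht$. Divide the window into $n^2$
blocks of equal length $P\le n^{-2}$. Each block starts with $n^5$ consecutive
\emph{teeth} and ends with a \emph{flat}, on which $\Gamma$ is constant. A tooth
has three linear pieces:
\begin{enumerate}
\item a \emph{drop} by $\ell$, of duration $\eta K^{-2}$;
\item a \emph{ramp} that rises by $\ell$, of duration $K^{-2}$;
\item a \emph{lift} that rises by $hPn^{-5}$, of duration $\eta K^{-2}$.
\end{enumerate}
Thus $\Gamma$ gains $hP$ over each block.

Each of the $n^7$ ramps is a copy of the segment $t\mapsto ht$, $0\le t\le1$,
scaled by $K^{-2}$ in time and $K^{-1}$ in space. Replace it by the
corresponding copy of $\Gamma$, and repeat. The $k$th modification has size at
most $CK^{-k}$ and Lipschitz constant at most $CK^k$, where $C$ depends on $n$.
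The limit is therefore a $\frac12$-H\"older function $s:[0,1]\to[0,h]$.

Let $\mathcal Q_k$ be the family of the $n^{7k}$ ramp intervals of generation
$k$, with $\mathcal Q_0=\{[0,1]\}$. We call them \emph{cells}. For
$Q=[t_Q,t_Q+K^{-2k}]\in\mathcal Q_k$ and $x_Q=s(t_Q)$,
\begin{equation}\label{eq:selfaffine}
 s(t_Q+K^{-2k}t)=x_Q+K^{-k}s(t),\qquad 0\le t\le1 .
\end{equation}
In particular, $s$ has no better H\"older exponent than $1/2$. The
\emph{children} of $Q$ are the cells of $\mathcal Q_{k+1}$ that it contains.

Let $\bar s(t)=\max_{r\le t}\Gamma(r)$ and $V=hn/\eta$. The construction has the
following properties.
\begin{enumerate}[label=(P\arabic*)]
\item $\bar s-\ell\le s\le\bar s$ and $|\bar s(t)-ht|\le hn^{-2}$. On a cell
$Q\in\mathcal Q_1$, $\bar s=x_Q+\ell$.
\item $0\le\bar s'\le V$, and $s=\bar s$ wherever $\bar s'>0$.
\item In every interval of length $\ell^2$, the set $\{s=\bar s\}$ has measure
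at least $\eta\ell^2/4$.
\item $\bar s(t+r)-\bar s(t)\le(h/\eta)r^{2/3}$ for $r\ge0$.
\end{enumerate}
Property (P4) follows from (P2) for $r\le n^{-3}$ and from (P1) for
$r\ge n^{-3}$.

In this section and in Appendices~\ref{app:forward} and~\ref{app:backward},
\begin{equation}\label{eq:a}
 a(t,x)=1\quad\text{if }x<s(t),\qquad a(t,x)=\eps\quad\text{if }x\ge s(t).
\end{equation}

\subsection{The forward and backward estimates}
Let $J=[h/2,(1-3\eta)h]$. A process $X$ \emph{visits} $Q\in\mathcal Q_k$ if
$K^k(X_{t_Q}-x_Q)\in J$.

\begin{proposition}[Forward estimate]\label{prop:forward}
For all large $n$ and all $\eps\le n^{-30}$, the following holds. If $X$ is a
continuous martingale on $[0,1]$ with $X_0\in J$ and
$d\langle X\rangle=a(t,X)\,dt$, then the expected number of cells of
$\mathcal Q_1$ visited by $X$ is at least $3K$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:forward}.
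\end{proof}

For a function $w$ on $\mathcal B=[0,1]\times[-2h,2h]$, define
\[
 \Omega(w)=\osc_{\mathcal B}w,\qquad
 \Omega_0(w)=\osc_{[0,(1-\eta)h]}w(1,\cdot),\qquad
 [w]=\Omega_0(w)+n^{-20}\Omega(w).
\]
For $Q\in\mathcal Q_k$, put $w^Q(t,x)=w(t_Q+K^{-2k}t,\,x_Q+K^{-k}x)$.

\begin{proposition}[Backward estimate]\label{prop:backward}
Fix $\nu\in(0,1)$. For all large $n$ and all $\eps\le n^{-30}$, the following
holds. Let $w$ be continuous on $\mathcal B$ and either nondecreasing or
nonincreasing in $x$. Suppose that it is a weak solution of
\begin{equation}\label{eq:w}
 w_t+\Bigl(\frac a2w_x\Bigr)_x+Bw_x=0
\end{equation}
with $|B|\le e^{-h^2}$. Then $[w^Q]\le n^{\nu}K^{-2}[w]$ for every
$Q\in\mathcal Q_1$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:backward}.
\end{proof}

For a constant threshold, the number of visits would grow by the factor $K$ per
generation, and oscillations would decay by the factor $K^{-1}$. The next
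subsection uses the gain in the first factor. Section~\ref{sec:realize} uses the
gain in the second.

\subsection{Frequent visits exclude a strong solution}
\begin{proposition}\label{prop:nostrong}
Let $n,\eps$ be as in Proposition~\ref{prop:forward}, let $a$ be given by
\eqref{eq:a}, and let $\mu$ be any bounded Borel function. For no initial state
does \eqref{eq:loop} have a solution on $[0,1]$ adapted to the augmented
filtration of $W$.
\end{proposition}
\begin{proof}
Suppose that $X$ is such a solution. Let $\widetilde W$ be an independent
Brownian motion, and let $(\mathcal G_t)$ be the joint filtration. For
$\varrho\in(0,1)$, let $X'$ be the same functional of
$\varrho W+\sqrt{1-\varrho^2}\,\widetilde W$. Put $D=X'-X$, and mark the
coefficients along $X'$ by primes. Then
\begin{equation}\label{eq:qv}
 d\langle D\rangle=\{(\sigma-\sigma')^2+2(1-\varrho)\sigma\sigma'\}\,dt .
\end{equation}
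The Ornstein--Uhlenbeck semigroup is strongly continuous on $L^2$ of Wiener
space. Hence, as $\varrho\uparrow1$, each $D_t$ tends to zero in $L^2$, and
\[
 \Delta:=\E|D_1|+\E\int_0^1|\mu'-\mu|\,dt\longrightarrow0 .
\]
By Tanaka's formula, the expected local time of $D$ at every level is at most
$\Delta$. Consequently,
\begin{equation}\label{eq:occD}
 \E\int_0^1\1_{\{|D|\le r\}}\,d\langle D\rangle\le2r\Delta,\qquad r>0 .
\end{equation}
Constants below may depend on $n,\eps,\mu$, but not on $k$ or $\varrho$.

\emph{Step 1: weights on visited cells.}
Let $V_Q$ be the event that $X$ visits $Q\in\mathcal Q_k$. Let $m_Q$ be the
conditional expectation, given $\mathcal G_{t_Q}$, of the number of children
visited. After the rescaling \eqref{eq:selfaffine}, the drift of $X$ is
$O(K^{-k})$. Removing it by Girsanov's theorem changes the conditional law by
$O(K^{-k})$ in total variation. There are only $n^7$ children, so
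Proposition~\ref{prop:forward} gives $k_0\ge1$ such that $m_Q\ge2K$ on $V_Q$
whenever $k\ge k_0$.

Fix $Q_0\in\mathcal Q_{k_0}$ and consider only its descendants. By (T2),
$\Pp(V_{Q_0})>0$. Set $M_{Q_0}=\1_{V_{Q_0}}$. For a child $Q'$ of $Q$, set
$M_{Q'}=M_Q\1_{V_{Q'}}/m_Q$ on $V_Q$, and $M_{Q'}=0$ otherwise. Then $M_Q$ is
$\mathcal G_{t_Q}$-measurable, and
\begin{equation}\label{eq:weights}
 M_Q\le C(2K)^{-k}\1_{V_Q},\qquad
 \E\Bigl[\sum_{Q'\text{ child of }Q}M_{Q'}\Bigm|\mathcal G_{t_Q}\Bigr]=M_Q .
\end{equation}
Define
\[
 \pi_k=\E\sum_{Q\in\mathcal Q_k}M_Q\1_{\{|D_{t_Q}|\le K^{-k}\}} .
\]

\emph{Step 2: the difference moves on few cells.}
Write $r=K^{-k}$. Let $T_Q$ be the first time in $Q$ at which
$|D-D_{t_Q}|=r/(4K)$, or the right endpoint if there is none. For $\theta>0$, let
$F_Q(\theta)$ be the event that $|D_{t_Q}|\le r$ and that either
\[
 |D_{T_Q}-D_{t_Q}|=\frac r{4K}\qquad\text{or}\qquad
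 \langle D\rangle_{T_Q}-\langle D\rangle_{t_Q}\ge\theta r^2 .
\]
If $|D_{t_Q}|\le r$, then $|D|\le2r$ on $[t_Q,T_Q]$. Chebyshev's inequality gives
\[
 \Pp(F_Q(\theta))\le\frac{C_\theta}{r^2}\,\E\int_Q\1_{\{|D|\le2r\}}\,d\langle D\rangle
 +\frac Cr\,\E\int_Q|\mu'-\mu|\,dt .
\]
The cells of $\mathcal Q_k$ are disjoint, so \eqref{eq:occD} yields
\begin{equation}\label{eq:few}
 \sum_{Q\in\mathcal Q_k}\Pp(F_Q(\theta))\le C_\theta K^k\Delta .
\end{equation}

\emph{Step 3: passage to the next generation.}
Let $E_Q=V_Q\cap\{|D_{t_Q}|\le r,\ \sup_Q|D|>r/K\}$. By \eqref{eq:weights},
\[
 \pi_k-\pi_{k+1}\le C(2K)^{-k}\sum_{Q\in\mathcal Q_k}\Pp(E_Q).
\]
We claim that $\Pp(E_Q)\le C\,\Pp(F_Q(1/16))$. The part of $E_Q$ on which
$|D_{t_Q}|\le r/(2K)$ is contained in $F_Q(1/16)$.

Next suppose that $V_Q$ occurs and $r/(2K)<D_{t_Q}\le r$. The curve is linear on
the first quarter of $Q$. By (T2) and scaling, with conditional probability at
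least $c>0$,
\[
 s(t)-\frac r{4K}<X_t<s(t)\qquad\text{for }\ \frac{r^2}8\le t-t_Q\le\frac{r^2}4 .
\]
In that case either $D$ moves by $r/(4K)$, or $X<s<X'$ throughout this interval.
In the second case \eqref{eq:qv} gives quadratic variation at least
$(1-\sqrt\eps)^2r^2/8\ge r^2/16$. So $F_Q(1/16)$ occurs in both cases. For
negative $D_{t_Q}$, use the tube above the curve. This proves the claim, and
\eqref{eq:few} gives
\[
 \pi_k-\pi_{k+1}\le C2^{-k}\Delta .
\]

\emph{Step 4: conclusion.}
Fix $\varrho$ and take $\theta=2(1-\varrho)\eps$. By \eqref{eq:qv},
$F_Q(\theta)=\{|D_{t_Q}|\le r\}$. Hence \eqref{eq:weights} and \eqref{eq:few} give
$\pi_k\le C_\theta2^{-k}\Delta\to0$. Summing Step 3 over $k\ge k_0$ shows that
$\pi_{k_0}\le C\Delta$. As $\varrho\uparrow1$, the left side tends to
$\Pp(V_{Q_0})>0$ and the right side tends to zero. This is a contradiction.
\end{proof}

\section{Construction and verification of the control problem}\label{sec:realize}
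Fix $p<\infty$ and put $\nu=1/(2p)$. Choose $n$ so large that
Propositions~\ref{prop:forward} and~\ref{prop:backward} hold, and let
$\eps\le\eps_0:=n^{-30}$. Constants in this section may depend on $n$ and $\eps$.

\subsection{Realizing the curve as an optimal threshold}
Consider \eqref{eq:example} with a H\"older function $b>0$. Action 1 is strictly
better than action 2 exactly when $R<-(1-\eps)/(2b)$. Hence action 1 is optimal
below, and action 2 above, the unique point $\gamma(t)$ at which
\begin{equation}\label{eq:threshold}
 b(t)=-\frac{1-\eps}2\,\rho(t,\gamma(t)).
\end{equation}

\begin{proposition}\label{prop:realize}
There is a H\"older function $b:[0,3]\to(0,1]$, constant on $[2,3]$, whose
optimal threshold satisfies $\gamma(t)=x_*+s(t\wedge1)$ on $[0,2]$ for some
$x_*\in\R$. The threshold is locally Lipschitz on $[1,3)$, and $v_x\le-1$ for
$x\le x_*+10h$.
\end{proposition}
\begin{proof}
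First take a constant $b=b_*\in(0,1)$, with threshold $\gamma_*$. We check that
$\gamma_*$ is locally Lipschitz on $[0,3)$. Near its graph,
Proposition~\ref{prop:trans} shows that $\rho$ is bi-Lipschitz in $x$. Also
$\rho_t\in L^2$, because $u_{xt}=-y_{xx}$. The spatial inverse $\Xi(t,\rho)$
therefore has $\Xi_t\in L^2$, and \eqref{eq:rho} becomes
\[
 \Xi_t=\Bigl(\frac{f'(\rho)}{\Xi_\rho}\Bigr)_\rho+(\rho f(\rho))' .
\]
This equation is autonomous. The time difference quotients $z$ of $\Xi$ thus
solve $z_t+(Az_\rho)_\rho=0$ with $A$ between positive constants. They are bounded
in $L^2$, and hence locally bounded by (T4). Since $\gamma_*$ is a level curve of
$\rho$, it is locally Lipschitz.

Put $x_*=\gamma_*(2)-h$. Define $\gamma=x_*+s(\cdot\wedge1)$ on $[0,2]$ and
$\gamma=\gamma_*$ on $[2,3)$. Let $\mathcal K$ be the set of functions
$b:[0,3]\to[0,1]$ that equal $b_*$ on $[2,3]$ and have $\theta$-H\"older seminorm
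at most $C_0$. It is compact and convex in $C([0,3])$. For $b\in\mathcal K$,
define $\mathcal Tb$ on $[0,2]$ by the right side of \eqref{eq:threshold}, with
$\rho$ computed from $b$. Set $\mathcal Tb=b_*$ on $[2,3]$. The definitions agree
at $t=2$, since $v(2,\cdot)$ is the same for all $b\in\mathcal K$.

Take $\theta$ to be half the exponent in Lemma~\ref{lem:rho}. By
Proposition~\ref{prop:miao}, $x_*\to-\infty$ as $b_*\downarrow0$. We may therefore
fix $b_*$, independently of $C_0$, so that $v_x\le-1$ for $x\le x_*+10h$ and
$0<\mathcal Tb\le1$ for all $b\in\mathcal K$. Since $\gamma$ is
$\frac12$-H\"older on $[0,2]$, Lemma~\ref{lem:rho} bounds the $\theta$-H\"older
seminorm of $\mathcal Tb$ independently of $C_0$. Thus
$\mathcal T\mathcal K\subset\mathcal K$ for large $C_0$.

If $b_j\to b$ uniformly, the value functions converge locally uniformly. By
Lemma~\ref{lem:rho}, so do their first two state derivatives on $[0,2]\times\R$.
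Hence $\mathcal T$ is continuous. Schauder's theorem gives a fixed point, and by
\eqref{eq:threshold} its optimal threshold is $\gamma$.
\end{proof}

\subsection{Sobolev regularity of the drift}
\begin{lemma}[Lipschitz interfaces]\label{lem:interface}
Let $\gamma$ be Lipschitz on $[0,1]$, with $a=1$ below its graph and $a=\eps$
above. Let $w$ be a continuous weak solution of \eqref{eq:w} in
$\{0\le t\le1,\ |x-\gamma(t)|\le1\}$. Suppose that $B$ is bounded and, on each
side of the graph, H\"older continuous in $x$ uniformly in $t$. Then
$t\mapsto w(t,\gamma(t))$ is Lipschitz on $[0,1/2]$ with constant at most
$C\osc w$. Here $C$ depends only on $\eps$ and the bounds for $\gamma$ and $B$.
\end{lemma}
\begin{proof}
The shift $z=x-\gamma(t)$ replaces $B$ by $B-\dot\gamma$, so assume $\gamma=0$. Put
\[
 w_1=w(t,-|z|)+\sqrt\eps\,w(t,\sqrt\eps|z|),\qquad
 w_2=\operatorname{sgn}(z)\{w(t,-|z|)-w(t,\sqrt\eps|z|)\}.
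\]
The weak formulation matches $w$ and $aw_x$ at zero. Hence
$\partial_tw_j+\frac12\partial_{zz}w_j=H_j$ holds weakly across $z=0$. Each $H_j$
is a linear combination of $\partial_zw_1$ and $\partial_zw_2$, with coefficients
that are bounded and H\"older in $z$ on either side of zero. Caccioppoli's
inequality and iteration of the interior $L^q$ estimates for the heat equation
bound the H\"older norms of $\partial_zw_j$ by $C\osc w$.

The function $H_1$ is even, so it is H\"older in $z$ across zero, with some
exponent $\theta$ and uniformly in $t$. The heat semigroup $(P_\tau)$ satisfies
$|\partial_{zz}P_\tau H|\le C\tau^{\theta/2-1}\|H\|_{C^\theta}$. After a cutoff,
Duhamel's formula therefore bounds $\partial_{zz}w_1$, and hence $\partial_tw_1$,
by $C\osc w$. Finally, $w_1(t,0)=(1+\sqrt\eps)w(t,0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:no}]
Take $b$ from Proposition~\ref{prop:realize} and shift the state by $x_*$. On
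$[0,1]$, the optimal variance is then \eqref{eq:a}, except on the graph of $s$.
That set plays no role by (T1). Lemma~\ref{lem:necessary} and
Proposition~\ref{prop:nostrong} show that no strong control is optimal. It
remains to prove that $b\in W^{1,p}$.

For $Q\in\mathcal Q_k$, the function $\rho^Q$ is decreasing in $x$. By
\eqref{eq:rho} and \eqref{eq:selfaffine}, it solves \eqref{eq:w} with
$|B|\le CK^{-k}$. Proposition~\ref{prop:backward} thus applies at all large
generations, and
\begin{equation}\label{eq:decay}
 \Omega(\rho^Q)\le Cn^{\nu k}K^{-2k},\qquad Q\in\mathcal Q_k,\quad k\ge0 .
\end{equation}

Let $S_k$ be the union of the cells of $\mathcal Q_k$. Its measure is $n^{-k}$.
Take $t\in S_k\setminus S_{k+1}$ with $k\ge1$, and put
$\delta=\sqrt\eta\,K^{-k-1}$. The curve is linear on the first quarter of every
cell, and every cell is followed by a lift. So $s$ is Lipschitz on
$[t,t+\delta^2]$ with constant at most $C/\delta$. The region
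\[
 \{(t',x):t\le t'\le t+\delta^2,\ |x-s(t')|\le\delta\}
\]
lies in the rescaled box $\mathcal B$ of the cell of generation $k-1$ that
contains $t$. Moreover, $B=\mu+a\rho$ is uniformly H\"older in $x$ on each side of
the curve. Lemma~\ref{lem:interface} at scale $\delta$, together with
\eqref{eq:threshold} and \eqref{eq:decay}, shows that $b$ is Lipschitz on each
component of $S_k\setminus S_{k+1}$, and that
\[
 |\dot b|\le Cn^{\nu k}\qquad\text{on }S_k\setminus S_{k+1}.
\]
The same lemma at a fixed scale shows that $b$ is Lipschitz on each component of
$[0,2]\setminus S_1$. On $[2,3]$ it is constant.

Off the null set $\bigcap_kS_k$ we therefore have
\[
 \int|\dot b|^p\,dt\le C\sum_{k\ge0}n^{(\nu p-1)k}=C\sum_{k\ge0}n^{-k/2}<\infty .
\]
There is no singular part on that set, because \eqref{eq:decay} gives
\[
 \sum_{Q\in\mathcal Q_k}\osc_Qb\le Cn^{7k}n^{\nu k}n^{-8k}\longrightarrow0 .
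\]
Hence $b$ is the integral of $\dot b$, and $b\in W^{1,p}(0,3)$.
\end{proof}

\section{Conclusion}
An optimal threshold rule need not determine the trajectory from the noise,
even with two actions, a quadratic cost, and absolutely continuous
coefficients. Under Assumption~\ref{ass}, each variance ratio has a finite
Sobolev exponent above which strong optimal controls always exist, and the
least such exponent tends to infinity with the ratio. We have not determined
its growth rate. The variance ratios in our examples are very large, and the
value of the exponent for moderate ratios remains open.

\appendix
\section{A barrier and the proof of transversality}\label{app:trans}
We prove Proposition~\ref{prop:trans}. Assume $2<p<\infty$.

\emph{Step 1: regularity.}
The time difference quotients $z$ of $v$ are locally bounded. They satisfy
$z_t+Az_{xx}+A_1z_x=H$, where $\underline a\le2A\le\overline a$,
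$|A_1|\le\overline\mu$, and $|H|$ is locally bounded by a multiple of a moving
average of $g$. In one space dimension the interior $W^{1,2}_2$ estimate needs no
continuity of $A$, as one sees by localizing and multiplying by $z_{xx}$. Thus
$y\in W^{1,2}_{2,\rm loc}$.

The chain rule applied to $y=\min_i(\mu_iu+a_iu_x/2)$ gives
$|\mathcal Ly+\mu y_x|\le Cg$. After differentiation in $x$, (T4) shows that $y_x$
is continuous. Together with Lemma~\ref{lem:rho}, this proves everything except
\eqref{eq:wronskian}.

\emph{Step 2: an upper bound at a degenerate point.}
Where $u=0$, the left side of \eqref{eq:wronskian} is $av_{xx}^2/2>0$. Consider a
small box around a point $(t_0,x_0)$ where $u>0$. The case $u<0$ follows by
reflecting the state. Put
\[
 m=-\rho_x\ge0,\qquad q=-\Bigl(\frac yu\Bigr)_x=\frac{yu_x-uy_x}{u^2}=\frac a2m .
\]
Since $H=\mathcal L(y/u)$ satisfies $|H|\le Cg$, the continuous function
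$q\ge0$ solves $q_t+(\frac a2q_x+H)_x=0$ with $H\in L^p_tL^\infty_x$. Suppose that
$q(t_0,x_0)=0$. Harnack's inequality at scale $\delta$ then gives, for each fixed
$L$ and all small $\delta$,
\begin{equation}\label{eq:harnack}
 q(t_0+\delta^2,x)\le C_L\delta^{1-2/p},\qquad|x-x_0|\le L\delta .
\end{equation}

\emph{Step 3: a profile.}
The equation $F''+\xi F'+2F=0$ has the solutions
\[
 F_1=\xi e^{-\xi^2/2},\qquad F_2=1-\xi e^{-\xi^2/2}\int_0^\xi e^{z^2/2}\,dz ,
\]
and $F_2\sim-\xi^{-2}$ at infinity. Fix $c_1=1/(10\Lambda)$. Choose
$c_2\in(0,c_1)$ so small that $F=F_1+c_1F_2+c_2$ has a first positive zero
$\xi_+$. Then
\[
 F''+\xi F'+2F=2c_2,\qquad F'(0)=1,\qquad F''(0)=-2c_1<0<F''(\xi_+).
\]
Both $F''$ and $F_1''=(\xi^3-3\xi)e^{-\xi^2/2}$ solve $Y''+\xi Y'+4Y=0$. By
Sturm's separation theorem, $F''$ has at most two positive zeros, and they are
simple. It therefore has exactly one zero $\xi_0$ in $(0,\xi_+)$, where it
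changes from negative to positive.

For $\xi<0$, define $F(\xi)=F(0)+\xi+\xi^2$ down to its zero
$\xi_-\in(-2F(0),0)$. Set $F=0$ outside $[\xi_-,\xi_+]$. This function is $C^1$
except for convex corners at $\xi_\pm$. Choose $\kappa\in(1,2)$ with
$(2-\kappa)\max F\le c_2$, and put
\[
 p_0(\Lambda)=\frac2{2-\kappa}.
\]
All these choices depend only on $\Lambda$.

\emph{Step 4: a clock adapted to the ordered variances.}
Since $f(t,\cdot)$ is concave and $\rho$ decreases in $x$, the optimal variance
$a=2f_\rho$ is nondecreasing in $x$. Take its left-continuous version. Picard
iteration from zero is then monotone and gives, for a short time, a solution of
\[
 A(t)=\int_{t_0}^ta\bigl(r,x_0+\xi_0\sqrt{A(r)}\bigr)\,dr .
\]
Set $\xi=(x-x_0)/\sqrt A$. The factor $a/\dot A-1$ changes sign at the same place
as $F''$, so $(a/\dot A)F''\ge F''$ on $(0,\xi_+)$. On $(\xi_-,0)$ we have
$(a/\dot A)F''\ge2/\Lambda$ and $\xi F'\ge-2F(0)\ge-1/\Lambda$. In both ranges,
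\[
 \frac a{\dot A}F''+\xi F'+\kappa F\ge c_2 .
\]
Let $\Phi=A^{-\kappa/2}F(\xi)$. Inside its support, and for small $t-t_0>0$,
\[
 \Phi_t-\frac a2\Phi_{xx}+B\Phi_x
 =-\frac{\dot A}{2A^{1+\kappa/2}}
 \Bigl\{\frac a{\dot A}F''+\xi F'+\kappa F-\frac{2B\sqrt A}{\dot A}F'\Bigr\}\le0 .
\]

\emph{Step 5: contradiction.}
By \eqref{eq:rho}, $m_t+q_{xx}+(Bm)_x=0$. The function
$M(t)=\int\Phi m\,dx=\int\Phi_x\rho\,dx$ is continuous for $t>t_0$. It is positive
because $\rho$ is strictly decreasing. In distributions,
\[
 M'=\int(\Phi_tm+\Phi_xq_x+Bm\Phi_x)\,dx
 \le\int_{\{\Phi>0\}} m\Bigl(\Phi_t-\frac a2\Phi_{xx}+B\Phi_x\Bigr)dx\le0 .
\]
The corner terms have the right sign because $q\ge0$. Hence $M$ stays bounded
away from zero as $t\downarrow t_0$. On the other hand, $A$ is comparable to
$t-t_0$, so \eqref{eq:harnack} gives $M(t)\le C(t-t_0)^{1-\kappa/2-1/p}$. This
tends to zero when $p>p_0(\Lambda)$. Thus $q(t_0,x_0)>0$. \qed

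\section{Proof of the forward estimate}\label{app:forward}
In this appendix and the next, constants do not depend on $n$ or $\eps$. A
quantity is \emph{negligible} if it is $O(n^{-j})$ for every $j$. Since
$h=\log n$, this includes $e^{-ch^2}$ for each $c>0$.

Put $Z=X-\bar s$. Let $L^z$ be its semimartingale local time at level $z$, and
write $\lambda(z)=\E L^z_1$.

\emph{Step 1: local time just below the envelope.}
Tanaka's formula gives
\[
 \tfrac12\lambda(z)=\E(Z_1-z)^+-\E(Z_0-z)^++\E\int_0^1\1_{\{Z>z\}}\,d\bar s .
\]
By (P2), $d\bar s\le V\,d\langle Z\rangle$ on $\{Z<0\}$. Since $Z_0>0$, it follows
that
\[
 \lambda(z)\le\lambda(z')+2V\int_z^{z'}\lambda(r)\,dr,\qquad z<z'<0 .
\]
Put $d=1/(4V)$. Gronwall's inequality yields
\begin{equation}\label{eq:compare}
 \lambda(z)\le2\lambda(z'),\qquad-d\le z\le z'<0 .
\end{equation}

Let $Y=X-ht$ and $U=[-3d/4,-d/4]$. Both $\ell$ and $hn^{-2}$ are $o(d)$. By (P1),
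$a=1$ when $Y\le-d/4$, and $Y\in U$ implies $-d\le Z<-\ell$. The function
\[
 \varphi(z)=\frac1h\int_U\min\{1,e^{2h(z-r)}\}\,dr
\]
equals $d/(2h)$ above $U$ and solves $\frac12\varphi''-h\varphi'=-\1_U$.
Since $X_0\in J$, we have $Y_0>0$, and $Y_1\le-2\eta h$ outside an event of
negligible probability. Therefore
\[
 \int_{-d}^{-\ell}\lambda(z)\,dz\ge\E\int_0^1\1_U(Y)\,dt
 =\E\varphi(Y_0)-\E\varphi(Y_1)\ge\frac d{4h}.
\]
With \eqref{eq:compare}, this gives $\lambda(z)\ge1/(8h)$ for $-\ell\le z<0$.

\emph{Step 2: this local time is accumulated on the teeth.}
Fix $z\in[-\ell,0)$. To reach this level outside the window, $X$ must move at
least $\eta h/2$ from $X_0$. That event has negligible probability, and
$\|L^z_1\|_{L^2}\le Ch$ by Tanaka's formula. So the contribution from outside the
window is negligible.

On a flat, $Z$ is a martingale. Let $\psi$ vanish below $z$, with $\psi'=1$ on
$(z,0)$ and $\psi'(r)=e^{-r/\ell}$ for $r\ge0$. Then $0\le\psi\le2\ell$. Since
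$a=\eps$ on $\{Z>0\}$, the It\^o--Tanaka formula for $\psi(Z)$ bounds the expected
local time on one flat by $4\ell+\eps/\ell\le5\ell$. All the flats together
contribute at most $5hn^{-2}$. The expected local time $\lambda^*(z)$ on the teeth
thus satisfies
\begin{equation}\label{eq:teeth}
 \lambda^*(z)\ge\frac1{10h},\qquad-\ell\le z<0 .
\end{equation}

\emph{Step 3: from local time to visits.}
Let $\xi_t=-Z_t/\ell$ be the relative depth, and put
\[
 S=\int_{\rm teeth}\frac{\1_{[4\eta,1/3]}(\xi_t)}{\xi_t}\,d\langle Z\rangle_t\le\frac1{4\eta}.
\]
By \eqref{eq:teeth} and the occupation formula,
\begin{equation}\label{eq:S}
 \E S\ge\frac\ell{10h}\log\frac1{12\eta}\ge\frac{9.7}K .
\end{equation}

A tooth lasts at most $2K^{-2}=2\ell^2/h^2$, and $\bar s$ rises by $o(\ell)$
during it. Outside an event of negligible probability, $\xi$ therefore
oscillates by at most $\eta$ on every tooth. Assume this, and consider a tooth
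that contributes to $S$. Then $\xi\in[3\eta,1/2]$ throughout the tooth. On its
ramp $Q$ we have $K(X-x_Q)=h(1-\xi)$, so $Q$ is visited.

Let $\xi_*\ge3\eta$ be the minimum of $\xi$ on this tooth. At time
$t_Q+K^{-2}r$, the curve is at most $x_Q+\ell(r+n^{-2})$, by
\eqref{eq:selfaffine} and (P1). So $a=1$ on the ramp only when
$r>1-\xi_*-\eta-n^{-2}$. The drop and the lift together last $2\eta K^{-2}$. The
contribution of the tooth to $S$ is therefore at most
\[
 K^{-2}\,\frac{\xi_*+3\eta+n^{-2}+2\eps}{\xi_*}\le3K^{-2}.
\]
If $\mathcal N$ is the number of visited cells, then
$\E S\le3K^{-2}\,\E\mathcal N$ up to a negligible error. Comparison with
\eqref{eq:S} gives $\E\mathcal N\ge3K$ for large $n$. \qed

\section{Proof of the backward estimate}\label{app:backward}
Use the reverse time $\tau=1-t$. The envelope $c(\tau)=\bar s(1-\tau)$ is
nonincreasing.

\subsection{The reversed diffusion is almost absorbed}
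\begin{lemma}\label{lem:reverse}
Fix $\nu\in(0,1)$ and let $n$ be large. Let $Y$ solve
$dY=\sqrt{a(1-\tau,Y)}\,dW$ with any initial law, and put $Z=Y-c$. For
$2\eta\le\tau_1\le3/4$,
\[
 \Pp(-2\ell\le Z_{\tau_1}\le-\eta\ell/2)\le n^{-8+\nu/2}.
\]
\end{lemma}
\begin{proof}
Call this event $E$, and let $\zeta=\inf\{\tau:Z_\tau\ge0\}$.

\emph{Step 1: paths that reach the envelope.}
Let $\psi(z)=\sqrt\eps\,e^{-z/\sqrt\eps}$ for $z\ge0$ and $\psi(z)=\sqrt\eps-z$ for
$z<0$. This function is $C^1$ and decreasing. The drift of $Z$ is nonnegative,
and its variance is $\eps$ on $\{Z>0\}$. It\^o's formula from time $\zeta$ gives
$\E[\psi(Z_{\tau_1});\zeta\le\tau_1]\le2\sqrt\eps$. Hence
\[
 \Pp(E,\ \zeta\le\tau_1)\le\frac{4\sqrt\eps}{\eta\ell}\le Cn^{-11}.
\]

\emph{Step 2: the other paths are nearly Brownian.}
Write $Y_\tau=\beta_{\langle Y\rangle_\tau}$, where $\beta$ is a Brownian motion
started at $Y_0$. Let $S\le\tau_1$ be a stopping time, and suppose that $S<\zeta$
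and $Z_S\ge-\ell$. If $\zeta>S+\ell^2$, then $Y$ stays below $Y_S+\ell$ on
$[S,S+\ell^2]$, while $\langle Y\rangle$ grows by at least $\eta\ell^2/4$ by (P3).
The conditional probability of this is at most $1-c_0$, where $c_0>0$ depends
only on $\eta$. By iteration,
\[
 \Theta:=\int_0^{\zeta\wedge\tau_1}\1_{\{Z\ge-\ell\}}\,d\tau
 \qquad\text{satisfies}\qquad\Pp(\Theta>j\ell^2)\le(1-c_0)^j .
\]

Put $\tau_2=\tau_1-h^2\ell^2$. Outside an event of negligible probability,
$\Theta\le h^2\ell^2$ and $\beta$ oscillates by at most $h^2\ell$ on
$[\tau_2,\tau_1]$. Assume this, and suppose that $E\cap\{\zeta>\tau_1\}$ occurs.
Since $a=1$ on $\{Z<-\ell\}$, we have
$\tau-\Theta\le\langle Y\rangle_\tau\le\tau$ for $\tau\le\tau_1$. The function $c$
is nonincreasing, and $c(\tau_2)-c(\tau_1)\le Vh^2\ell^2\le\ell$. Therefore
\begin{equation}\label{eq:brownian}
 \beta_r<c(r)\quad(0\le r\le\tau_2),\qquad
 \beta_{\tau_2}\ge c(\tau_2)-\delta,\qquad\delta:=2h^2\ell .
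\end{equation}

\emph{Step 3: the Brownian estimate.}
Let $r_0=(\eta/h)^6$ and
$\widehat\beta_r=r_0^{-1/2}(\beta_{\tau_2-r_0r}-\beta_{\tau_2})$ for $0\le r\le1$.
This is a standard Brownian motion, independent of $\beta_{\tau_2-r_0}$. By (P4),
\eqref{eq:brownian} implies
\[
 \widehat\beta_r<\delta r_0^{-1/2}+r^{2/3},\qquad0\le r\le1 .
\]
The derivative of $r^{2/3}$ is square integrable. The Cameron--Martin formula,
H\"older's inequality, and the reflection principle bound the probability of
this event by $C_\theta(\delta r_0^{-1/2})^\theta$ for each $\theta<1$.

Given $\widehat\beta$, the variable $\beta_{\tau_2}$ has a density bounded by $C$,
because $\tau_2-r_0\ge\eta$. So \eqref{eq:brownian} has probability at most
\[
 C_\theta\,\delta\,(\delta r_0^{-1/2})^\theta\le C_\theta h^9n^{-4-4\theta}.
\]
Take $\theta=1-\nu/16$ and combine the three steps.
\end{proof}

\subsection{Decay of oscillation}
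We prove Proposition~\ref{prop:backward}. We may assume that $w$ is
nondecreasing in $x$. Write $\Omega=\Omega(w)$, $\Omega_0=\Omega_0(w)$, and
$J_0=[0,(1-\eta)h]$.

Let $Y$ be as in Lemma~\ref{lem:reverse}, with initial law
$\Omega_0^{-1}\,dw(1,\cdot)$ on $J_0$. If $\Omega_0=0$, take any initial law. Set
\[
 \widehat w(1-\tau,x)=w(1,0)+\Omega_0\,\Pp(Y_\tau\le x).
\]
By (T1), $\widehat w_x\in L^2$. It\^o's formula, applied to the primitive of a test
function, shows that $\widehat w$ is a weak solution of \eqref{eq:w} with $B=0$.
The difference $z=w-\widehat w$ satisfies $|z|\le\Omega$ on $\mathcal B$ and
vanishes on $\{1\}\times J_0$.

Let $J_1=[h/8,(1-3\eta/2)h]$ and $L=\eta h/4$. The cutoff
\[
 \chi(x)=\bigl(e^{-L\operatorname{dist}(x,J_1)}-e^{-2L^2}\bigr)^+
\]
is supported in $J_0$ and satisfies $|\chi'|\le L(\chi+e^{-2L^2})$. We have
$a\le1$, and $\int|w_x|\,dx\le\Omega$ by monotonicity. Testing the equation for $z$
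with $\chi^2z$ therefore gives
\[
 \frac d{d\tau}\int\chi^2z^2\le\int\chi'^2z^2+2e^{-h^2}\Omega^2
 \le2L^2\int\chi^2z^2+\bigl(2L^2he^{-4L^2}+2e^{-h^2}\bigr)\Omega^2 .
\]
By Gronwall's inequality, $\sup_t\|z(t,\cdot)\|_{L^2(J_1)}$ is a negligible
multiple of $\Omega$.

Put $\delta=\eta\ell/2$. Both $w$ and $\widehat w$ are nondecreasing in $x$, so
averaging over intervals of length $\delta$ gives
\[
 \widehat w(t,x-\delta)-n^{-41}\Omega\le w(t,x)\le\widehat w(t,x+\delta)+n^{-41}\Omega
\]
whenever $[x-\delta,x+\delta]\subset J_1$. This condition holds for
$|x-x_Q|\le2\ell$ and every $Q\in\mathcal Q_1$. Since $\osc\widehat w\le\Omega_0$,
\[
 \Omega(w^Q)\le\Omega_0+n^{-40}\Omega .
\]
At the right endpoint of $Q$, the interval that defines $\Omega_0(w^Q)$ is
$[\bar s-\ell,\bar s-\eta\ell]$. Its $\delta$-neighborhood lies in
$[\bar s-2\ell,\bar s-\eta\ell/2]$, so Lemma~\ref{lem:reverse} gives
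\[
 \Omega_0(w^Q)\le n^{-8+\nu/2}\Omega_0+n^{-40}\Omega .
\]
Adding $n^{-20}$ times the first inequality to the second yields
$[w^Q]\le n^{-8+\nu}[w]$ for large $n$. \qed

\end{document}
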